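# Ranking Language Models at Extreme Prompt Lengths: A Coverage Dichotomy and the Limits of Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt-dependent leaderboards for large language models report rank confidence sets built from Gaussian intervals for utility differences. Existing guarantees assume bounded covariates or a finite third moment. We determine how far these assumptions can be weakened in the contextual Bradley–Terry–Luce model with utilities linear in prompt length, where lengths are i.i.d. and independent of the compared pair. With standard errors from the observed information, the sets are asymptotically valid at every fixed length for every nondegenerate length distribution. In the extreme-prompt limit, they are valid for all instances if and only if the length is in the normal domain of attraction or has a slowly varying tail. For every other distribution, their worst-case asymptotic coverage is zero. For power-law tails of index below two, the failure persists with bootstrap standard errors and begins within the observed range of lengths. We also prove a lower bound on how far any uniformly valid method can extrapolate the order of two models with equal or nearly equal slopes. Confidence sets with finite-sample coverage attain this rate without knowing the length distribution.

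## 1 Introduction

Leaderboards built from pairwise preferences are used to decide which large language model (LLM) should answer a query. The best model may depend on the query, so the decision maker needs a prompt-specific ranking and a reliable measure of its uncertainty.

Avelar Menendez, Liu and Dai (2026) provide both in a contextual Bradley–Terry–Luce (BTL) model. They construct simultaneous Gaussian intervals for utility differences and convert them into rank confidence sets. They also derive the limit of these sets as the prompt becomes extreme, with prompt length as the leading example. Their theory assumes bounded covariates. Han et al. (2026) extend the approach to several objectives and replace boundedness by a finite third moment.

Prompt length is a covariate for which such assumptions deserve scrutiny, since a few long prompts can carry most of the information about the effect of length. This raises two questions. For which length distributions do the Gaussian sets remain valid? And how far could any valid method extrapolate a ranking?

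We answer both for linear utilities, a fixed set of models, and i.i.d. lengths independent of the compared pair. There are three contributions.

- **An exact boundary for coverage.** With information-based standard errors, no tail condition is needed at a fixed prompt. At extreme prompts, the sets are valid exactly when the length is in the normal domain of attraction or has a slowly varying tail. Otherwise there are instances in which a model that is best at every prompt is placed near the bottom, with probability arbitrarily close to one along a sequence of sample sizes (Theorem 1).
- **A counterexample for the bootstrap.** For power laws of index below two, the failure occurs at all large sample sizes, also with bootstrap standard errors, and already at observed lengths. Utilities and sampling ratios stay bounded as coverage is driven to zero (Theorem 2).
- **The extrapolation horizon.** For two models with equal or nearly equal slopes, one effective sample size governs whether their order can be certified at a distant prompt. We prove a lower bound for all uniformly valid methods and construct sets that attain its rate (Theorems 3 and 4).

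Section 2 formulates the problem and describes the counterexample. Section 3 defines the confidence sets, and Section 4 states the results. Section 5 discusses related work and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Preference Model

Model $i\in[M]$ has utility $\theta_i(x)=\beta_{0i}+\beta_i x$ at length $x\ge0$. The parameter $\beta$ lies in the space $\Theta$ where intercepts and slopes each sum to zero. Only differences matter, so we describe examples without centering them.

An *instance* consists of $M$, the parameter $\beta$, a connected comparison graph with edge set $\mathcal E$, and sampling probabilities $p_e>0$. We observe $L$ independent comparisons. Each draws an edge $e=(i,j)$ with probability $p_e$ and, independently, a length $X\sim F$. Model $j$ wins, written $y=1$, with probability
$$\sigma(a_e+b_eX),\qquad a_e=\beta_{0j}-\beta_{0i},\quad b_e=\beta_j-\beta_i,\quad \sigma(t)=(1+e^{-t})^{-1}.$$
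Throughout, $F$ is any distribution on $[0,\infty)$ other than a point mass, and $\bar F(u)=\mathbb P(X>u)$. An edge is *flat* if $b_e=0$. The *clusters* are the connected components of the graph on $[M]$ formed by the flat edges.

### 2.2 Ranking Targets

The rank of model $j$ is $r_j(x)=1+\#\{i:\theta_i(x)>\theta_j(x)\}$, and its extreme-prompt rank is $r_j(\infty)=\lim_{x\to\infty}r_j(x)$. Following Mogstad et al. (2024), a rule that certifies pairwise orders gives the rank set
$$\mathcal R_j(x)=\bigl\{1+\#\{\text{certified above }j\},\ \dots,\ M-\#\{\text{certified below }j\}\bigr\}.\tag{1}$$
This set contains $r_j(x)$ whenever the certified orders are correct.

### 2.3 Information at a Given Length

Define
$$g_u(x)=\min(x/u,1),\qquad Q(u)=\mathbb E\,g_u(X)^2 .$$
Up to constants, $Q(u)$ is the information that one comparison on a flat edge carries about a slope change of size $1/u$. The central condition is that no doubling of length holds a nonvanishing share of this information:
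$$\mathbb P(u<X\le 2u)=o(Q(u))\qquad\text{as }u\to\infty.\tag{B}$$

By Lévy's criterion, $F$ is in the normal domain of attraction (DAN) exactly when $\bar F(u)=o(Q(u))$. This class contains every law with finite variance. The tail is *slowly varying* if it is positive and $\bar F(2u)/\bar F(u)\to1$.

**Lemma 1.** *Condition (B) holds if and only if $F\in\mathrm{DAN}$ or $\bar F$ is slowly varying.*

### 2.4 Illustrative Example: The Alternating Path

The *alternating path* with parameters $(k,\Delta,K)$ has $M=2k+1$ models and edges $(i,i+1)$. All slopes are zero. Model $M$ has intercept $1$, the other odd models have intercept $0$, and the even models have intercept $-\Delta<0$. Model $M$ is therefore strictly best at every prompt. The edge $(i,i+1)$ is *light* for odd $i$ and *heavy* for even $i$. Each heavy edge is sampled $K$ times as often as each light edge.

On a light edge the second model rarely wins, and it usually loses all the longest prompts. Under a power law of index below two, its fitted slope then has a downward bias comparable to its standard error, however large the sample. The heavy edges are estimated more precisely and do not cancel this bias. Along the path, the bias accumulates faster than the standard error.

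## 3 Methodology

### 3.1 Gaussian Rank Confidence Sets

We recall the construction of Avelar Menendez et al. (2026). Let $\hat\beta$ be the maximum likelihood estimator (MLE) on $\Theta$, with covariance estimate $\hat\Sigma$. Let $c_{ij}^\top\beta=\theta_j(x)-\theta_i(x)$ for finite $x$. For $x=\infty$, let $c_{ij}^\top\beta=\beta_j-\beta_i$, as in their extreme-prompt limit.

Put $\widehat{se}_{ij}=(c_{ij}^\top\hat\Sigma c_{ij})^{1/2}$. Let $\hat t$ be the $(1-\alpha)$ quantile of $\max_{(i,j)\in S}|c_{ij}^\top G|/\widehat{se}_{ij}$ for $G\sim\mathcal N(0,\hat\Sigma)$. Model $j$ is certified above $i$ when $c_{ij}^\top\hat\beta>\hat t\,\widehat{se}_{ij}$. For a marginal set, $S$ contains the pairs involving one model. For simultaneous sets, it contains all pairs. In both cases a union bound gives
$$\hat t\le\sqrt{2\log(M^2/\alpha)}.\tag{2}$$

We consider two covariance estimates. The *information* version inverts the Hessian of the negative log-likelihood at $\hat\beta$ on $\Theta$. The *bootstrap* version is the sample covariance of $B$ refits, each on $L$ comparisons drawn with replacement. Avelar Menendez et al. use a bootstrap estimate. If a required fit does not exist, nothing is certified.

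### 3.2 Residual Rank Confidence Sets

Our alternative caps the influence of each prompt. For an edge with $n$ observations, write
$$S(g;a,b)=\sum_{l\in e} g(X_l)\{y_l-\sigma(a+bX_l)\}.$$
For each integer $m$ from $1$ to the number of positive lengths on the edge, let $u_m$ be the largest solution of $\sum_{l\in e} g_u(X_l)^2=m$. Let $\mathcal C(\nu)$ consist of the parameters that satisfy, on every edge and for every such $m$,
$$\sup_u|S(\mathbf 1_{[0,u]};a_e,b_e)|\le\nu\sqrt{\frac n2\log\frac{4|\mathcal E|}{\alpha}},\qquad
|S(g_{u_m};a_e,b_e)|\le\nu\sqrt{\frac m2\log\frac{4|\mathcal E|m(m+1)}{\alpha}}.\tag{3}$$
Take the least positive integer $\hat\nu$ for which $\mathcal C(\hat\nu)$ is nonempty. Certify $j$ above $i$ if $c_{ij}^\top\beta'>0$ for all $\beta'\in\mathcal C(\hat\nu)$, and apply (1).

## 4 Theoretical Guarantees

Fix $\alpha\in(0,1)$. Limits are taken as $L\to\infty$ with $M$ and the sampling probabilities fixed.

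### 4.1 The Exact Boundary for Coverage

Call the Gaussian sets *valid at $x$* if, for every instance, both their marginal and their simultaneous coverage have lower limit at least $1-\alpha$.

**Theorem 1.** *Consider the information version of the Gaussian sets.*

*(a) For every $F$, they are valid at every fixed $x<\infty$.*

*(b) If $F\in\mathrm{DAN}$ or $\bar F$ is slowly varying, they are valid at $x=\infty$.*

*(c) For every other $F$ and every $\varepsilon\in(0,1/2)$, there is an alternating path on which both the marginal and the simultaneous sets satisfy*
$$\limsup_{L\to\infty}\ \mathbb P\bigl\{\min\mathcal R_M(\infty)>(1-\varepsilon)M\bigr\}\ge1-\varepsilon,$$
*although $r_M(x)=1$ for all $x$.*

Thus the worst-case asymptotic coverage at extreme prompts is either at least nominal or zero. Validity is also not monotone in the weight of the tail. It holds for $\bar F(u)\sim u^{-2}$, fails for $\bar F(u)\sim u^{-1}$, and holds again for $\bar F(u)\sim1/\log u$. In the last case, studentized slope differences within a cluster tend to zero.

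**Theorem 2.** *Let $\bar F$ be regularly varying with index $-\xi$, where $0<\xi<2$. Use either the information version, or the bootstrap version with $2\le B\le L^{O(1)}$. There are $\Delta$ and $K$, depending only on $F$, with the following property. For every $\varepsilon\in(0,1/2)$ and all sufficiently large $k$, the marginal and simultaneous sets on the alternating path $(k,\Delta,K)$ satisfy*
$$\liminf_{L\to\infty}\ \mathbb P\Bigl\{\max_{l\le L}X_l>u_L,\ \text{ and }\ \min\mathcal R_M(x)>(1-\varepsilon)M\text{ for all }x\in[u_L,\infty]\Bigr\}\ge1-\varepsilon$$
*for a deterministic sequence $u_L$.*

These results do not contradict the guarantees for bounded covariates, but they limit their uniformity. For a given $L$, truncating $F$ at a high enough level changes the law of the data arbitrarily little. The same failure therefore occurs, at that sample size, for a bounded length distribution.

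### 4.2 The Limits of Extrapolation

Fix an instance and models $i,j$ with $\beta_i=\beta_j$ and $\Delta_0=\beta_{0j}-\beta_{0i}>0$. Let the data follow $\beta^L$, obtained by raising the slope of $j$ by $\delta_L\ge0$. At a target $x_L\in(0,\infty]$, the lead of $j$ per unit length is
$$\gamma_L=\delta_L+\Delta_0/x_L .$$
Assume $0<\gamma_L\to0$. The choice $\delta_L=0$ asks how far a fixed lead can be extrapolated. The choice $x_L=\infty$ asks how small a slope difference can be resolved. With clusters defined by $\beta$, put
$$N_L=\begin{cases}L\,Q(1/\gamma_L)&\text{if $i$ and $j$ are in the same cluster,}\\ L\gamma_L^2&\text{otherwise.}\end{cases}$$

**Theorem 3.** *For every $F$ there is a constant $C$, depending on the instance, such that the following hold under $\beta^L$ for large $L$.*

*(a) Any set that covers $r_j(x_L)$ with probability at least $1-\alpha$ at every parameter contains a rank worse than the true one with probability at least $1-\alpha-C\sqrt{N_L}$.*

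*(b) Any rule whose probability of a false certification is at most $\alpha$ at every parameter certifies $j$ above $i$ at $x_L$ with probability at most $\alpha+C\sqrt{N_L}$.*

**Theorem 4.** *For every $F$, instance and $L$, the residual sets make no false certification with probability at least $1-\alpha$. In the setting above, if $N_L\to\infty$, they certify $j$ above $i$ at $x_L$ with probability tending to one.*

For $\delta_L=0$ and two models in one cluster, the condition $N_L\to\infty$ reads as follows.

| Length distribution | Reachable prompts | Information version valid at $\infty$ |
|---|---|---|
| Finite variance | $x_L\ll\sqrt L$ | Yes |
| $\bar F(u)\sim u^{-2}$ | $x_L\ll\sqrt{L\log L}$ | Yes |
| $\bar F(u)\sim u^{-\xi}$, $0<\xi<2$ | $x_L\ll L^{1/\xi}$ | No |
| $\bar F(u)\sim1/\log u$ | $\log x_L\ll L$ | Yes |

Across clusters, the horizon is $\sqrt L$ for every $F$.

**Corollary 1.** *Let $\delta_L=0$ and let $i,j$ be in one cluster. Then $F\in\mathrm{DAN}$ if and only if there are deterministic finite $x_L$, with $\max_{l\le L}X_l/x_L\to0$ in probability, at which some rule as in Theorem 3(b) certifies $j$ above $i$ with probability tending to one.*

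## 5 Related Work

**Inference for prompt-dependent ranks.** The model, the Gaussian sets and the extreme-prompt limit are due to Avelar Menendez et al. (2026), building on Mogstad et al. (2024). Han et al. (2026) allow vector covariates with three moments and study a truncated bootstrap. Li, Simchi-Levi and Sun (2026) treat task-specific ranks under a low-rank model. For a scalar covariate and information-based standard errors, Theorem 1 removes the moment condition at fixed prompts and gives a necessary and sufficient condition at extreme prompts.

**Heavy-tailed covariates.** Fast rates and non-Gaussian limits for M-estimators with infinite-variance regressors are known (Davis, Knight and Liu, 1992). Park and Phillips (2000) find nonstandard rates in binary choice with integrated regressors. Liu and Wang (2025) model binary outcomes at extreme covariates semiparametrically. Chardon, Pathak and Zhivotovskiy (2026) study logistic likelihood ratios in finite samples.

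The closest analogue of Theorem 1 is the result of Giné, Götze and Mason (1997): Student's statistic is asymptotically standard normal exactly for centered laws in DAN. Non-normality alone does not imply undercoverage, and our boundary differs from theirs. We know of no earlier characterization of coverage in this model.

**Earlier ideas used in the proofs.** The accumulation of small biases is the mechanism of Neyman and Scott (1948). Poisson limits for imbalanced binary regression appear in Sei (2014), and the collapse of Wald statistics goes back to Hauck and Donner (1977). Lemma 2 follows the convexity method of Hjort and Pollard (1993). Lemma 5 uses the domination of sums by their largest term, discovered by Darling (1952). The constraints (3) adapt multiscale residual regions (Davies, Kovac and Meise, 2009), and Theorem 3 uses Le Cam's two-point method.

## 6 Conclusion and Discussion

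With information-based standard errors, boundedness of prompt length can be dropped at fixed prompts. At extreme prompts it can be weakened exactly to condition (B). Power laws of index below two extend the range over which an order can be certified, yet they can make the Gaussian sets confidently wrong. The residual sets reach that range while retaining coverage.

Our results concern one covariate and a correctly specified model. For the bootstrap we prove failure under power laws, and a full classification remains open. The counterexamples use long paths, so they do not quantify the error on densely compared leaderboards. Theorems 3 and 4 match in rate, and we have not determined the sharp constants.

## Appendix: Proofs

Write $w=\sigma(1-\sigma)$ and $\rho(y,t)=\log(1+e^t)-yt$. The negative log-likelihood $\ell$ is a sum of convex edge losses. The loss of edge $e$ has Hessian $\sum_{l\in e}w(a_e+b_eX_l)(1,X_l)^\top(1,X_l)$. Let $\hat w_l$ denote the fitted weights.

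The function $Q$ is continuous, nonincreasing and tends to zero, while $u^2Q(u)$ increases to $\mathbb EX^2$. Since $\mathbb Eg_u(X)\le A/u+\{Q(u)\bar F(A)\}^{1/2}$ for every $A$,
$$\mathbb EX^2=\infty\quad\Longrightarrow\quad\mathbb E g_u(X)=o\bigl(Q(u)^{1/2}\bigr).\tag{4}$$
Where convenient we condition on the edge counts, which are asymptotic to $Lp_e$. The samples on different edges are then independent.

### A.1 Proof of Theorem 1

#### A.1.1 Main Proof

**Parts (a) and (b).** Lemma 2 covers $F\in\mathrm{DAN}$. Otherwise $\mathbb EX^2=\infty$, and Lemma 4 gives a Gaussian limit with a consistently estimated covariance. Every contrast at finite $x$ has positive limiting variance. The maximal studentized error and its estimated quantile therefore converge, which proves (a).

At $x=\infty$, the same argument applies to pairs in different clusters. Including the remaining pairs can only increase $\hat t$, and $\hat t$ is always at least the two-sided normal critical value. Under slow variation, the studentized errors of the remaining pairs tend to zero by Lemma 5. This proves (b).

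**Part (c).** By Lemma 1, (B) fails, and in particular $\mathbb EX^2=\infty$. Choose $\kappa>0$ and a sequence $u\to\infty$ with $\mathbb P(u<X\le2u)\ge\kappa Q(u)$. Put $Z=X/u$. Along a subsequence, the probability measures
$$\pi_u(dz)=(z\wedge1)^2\,\mathbb P(Z\in dz)/Q(u)$$
converge weakly on $[0,\infty]$ to a measure $\pi$ with $\pi[1,2]\ge\kappa$. Let $m_\infty=\pi\{\infty\}$ and, for $h<0$, define
$$\Psi(h)=m_\infty+\int\frac{e^{hz}-1-h(z\wedge1)}{(z\wedge1)^2}\,\pi(dz),\qquad\tau=\int(z\vee1)^2\,\pi(dz)\in[1,\infty].$$
Integrands are extended continuously to $0$ and $\infty$. Then $\Psi(0-)=0$, and $\Psi''(h)=\int_{[0,\infty)}(z\vee1)^2e^{hz}\,d\pi$ is positive and strictly increasing. If $\tau<\infty$, then $m_\infty=0$, $\Psi'(0-)$ is finite, and $\Psi''(0-)=\tau$.

*Step 1: reduction to single edges.* Let $q=\sigma(-\Delta)$ and let $\mu$ be a positive integer. Choose $L=L(u)$ so that the light-edge counts $n$ satisfy $nqQ(u)\to\mu$. We will fix $\mu$ and $k$ first. An event holds *typically* if its probability tends to one when $u\to\infty$ and then $\Delta\to\infty$.

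On a path, the MLE is computed edge by edge. Put $\hat h_e=u\hat b_e$, and let $V_e$ be its information-based variance. Then
$$u(\hat\beta_M-\hat\beta_i)=\sum_e\hat h_e,\qquad u^2\widehat{se}_{iM}^{\,2}=\sum_eV_e,$$
with sums over the path from $i$ to $M$.

We have $1/V_e=\min_c\sum_{l\in e}\hat w_l(Z_l-c)^2$. Fix $z>0$. Uniformly over $c\ge z/2$, the observations with bounded $X_l$ make this sum diverge, by consistency (Lemma 4). For $c<z/2$ and $Z_l>z$, we have $Z_l-c>Z_l/2$. Hence, for some $\omega_L\to\infty$ in probability,
$$1/V_e\ge\min\Bigl(\omega_L,\ \tfrac14\sum_{l\in e:\,Z_l>z}\hat w_lZ_l^2\Bigr).\tag{5}$$

On a heavy edge, apply Lemma 3 at scale $ku$, using $Q(ku)\ge Q(u)/k^2$. It gives $|\hat h_e|\le1/k$ with limiting probability tending to one as $K\to\infty$. The number of observations with $1<Z_l\le2$ grows proportionally to $K$, so (5) likewise gives $V_e\le1/k$. Choose $K=K(\Delta)$ so that both bounds hold typically.

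*Step 2: a bound on each light edge.* Define
$$T_n=\sum_lZ_ly_l-nq\,\mathbb E(Z\wedge1),\qquad Y_n=\begin{cases}\{T_n/\mu-\Psi'(0-)\}/\tau,&\tau<\infty,\\0,&\tau=\infty.\end{cases}$$
Let $I(h)=h\Psi'(h)-\Psi(h)$. Strict convexity gives $0<I(h)\le\Psi(2h)-2\Psi(h)$, so $I(0-)=0$. Choose $h_0>0$ with $I(-3h_0)<I(-1)/10$.

Call the edge *bad* if $T_n\le\mu\Psi'(-1)$, and *low* if $T_n<\mu\Psi'(-2h_0)$. We claim that there is $c_*>0$, independent of $\mu$ and $k$, such that typically every light edge that is not bad satisfies
$$-2<\hat h\le Y_n-c_*\mathbf 1\{\text{low}\}+1/k.\tag{6}$$

The lower bound is Lemma 6(ii). If $\tau=\infty$, the upper bound follows from Lemma 6(ii) and (iii), with $c_*=h_0$. If $\tau<\infty$ and $Y_n\ge0$, it follows from (iii). In the remaining case, $T_n=\mu\Psi'(h^*)$ for some $h^*\in(-1,0)$. Applying (ii) on a finite grid, together with (iii), gives $\hat h\le h^*+1/k$. Moreover,
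$$Y_n-h^*=\frac1\tau\int_{h^*}^0(\tau-\Psi'')\ge0.$$
On a low edge this is at least $c_*=\tau^{-1}\int_{-2h_0}^0(\tau-\Psi'')>0$, which proves the claim.

*Step 3: summing along the path.* By Lemma 6(i), $T_n\Rightarrow T$. Conditionally on being finite, $T$ is a sum of $\mu$ i.i.d. variables with cumulant function $\Psi$. Chernoff's bound and Cramér's lower bound give, as $\mu\to\infty$,
$$\mathbb P\{T\le\mu\Psi'(-1)\}\le e^{-\mu m_\infty-\mu I(-1)},\qquad
\mathbb P\{T<\mu\Psi'(-2h_0)\}\ge e^{-\mu m_\infty-\mu I(-3h_0)-o(\mu)}.$$
Set $k_0=e^{\mu I(-1)/2}$ and $k=\lceil k_0e^{\mu m_\infty}\rceil$. For each event below, the lower limit of its probability as $u\to\infty$ tends to one as $\mu\to\infty$, uniformly in $\Delta$.

1. No light edge is bad. The limiting expected number of bad edges is at most $2/k_0$.
2. At least $\varepsilon k_0^{4/5}/4$ of the last $\lceil\varepsilon k/2\rceil$ light edges are low. This count is binomial, with limiting mean at least twice that number.
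3. All partial sums of the $Y_n$, taken from the end of the path, are below $k_0^{3/5}$. If $\tau<\infty$, then $k\le2k_0$ and the limiting summands have mean zero and variance $1/(\mu\tau)$, so Kolmogorov's inequality applies.
4. The event $\mathcal A$ of Lemma 6(iv) occurs on at most $4k_0$ light edges. This count is binomial, with limiting mean at most $2k_0$.

On these events, (6) and Lemma 6(iv) typically give, for every $i\le(1-\varepsilon)M$,
$$\sum_e\hat h_e\le k_0^{3/5}-c_*\varepsilon k_0^{4/5}/4+2,\qquad\sum_eV_e\le Ck_0 .$$
By (2), $\hat t=O(\sqrt\mu)$. For large $\mu$, all these models are therefore certified above $M$. Fix such a $\mu$, and then $\Delta$, so that the exceptional probabilities total less than $\varepsilon$. ∎

#### A.1.2 Auxiliary Lemmas

**Proof of Lemma 1.** Either condition gives (B) directly, because $\bar F\le Q$. Conversely, assume (B) and put $f=\bar F/Q$. Uniformly for $t\in[1,2]$,
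$$\bar F(tu)=\bar F(u)+o(Q(u)),\qquad(Q-\bar F)(tu)=t^{-2}(Q-\bar F)(u)+o(Q(u)).$$
Thus $f(2u)=\psi(f(u))+o(1)$, where $\psi(r)=4r/(1+3r)$. For each $\eta\in(0,1/2)$ there is $c>0$ such that $\psi(r)\ge\min(r,1-\eta)+c$ on $[\eta,1]$. Once the errors are below $c/2$, a visit above $\eta$ forces the sequence $f(2^m)$ to rise above $1-\eta$ and stay there.

Hence $f(2^m)$ tends to $0$ or to $1$, and the displayed relations extend this limit to all $u$. The limit $0$ is DAN. The limit $1$, together with (B), gives $\bar F(2u)/\bar F(u)\to1$. ∎

**Lemma 2.** *If $F\in\mathrm{DAN}$, the information-based intervals have simultaneous coverage tending to $1-\alpha$ at every $x\in[0,\infty]$.*

*Proof.* Let $J$ and $J_e$ be the full and edge Hessians at the truth. Let $\tilde x_l$ be the design vectors in $\Theta$, let $w_l$ be the true weights, and put $z_l=J^{-1/2}\tilde x_l$. For $l\in e$,
$$\|z_l\|^2\le(1,X_l)J_e^{-1}(1,X_l)^\top.$$
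Under DAN, $\max X_l^2/\sum X_l^2\to0$ in probability (O'Brien, 1980). Also $\sum(X_l-\bar X)^2\ge c\sum X_l^2$ with probability tending to one. For finite variance this is the law of large numbers. For infinite variance it follows from $\sum X_l\le An+(\#\{X_l>A\}\sum X_l^2)^{1/2}$. Therefore $\max\|z_l\|=o_p(1)$ on flat edges.

On a nonflat edge, $w(a+bx)(1+x)^3$ is bounded uniformly in $x$ for $(a,b)$ near the truth. So the edge Hessian divided by $L$ converges uniformly near the truth to a continuous positive definite matrix.

It follows that $\sum w_l\|z_l\|^3=o_p(1)$. By Lyapunov's theorem, $U=-J^{-1/2}\nabla\ell(\beta)$ is asymptotically standard normal given the design. The same bounds show that the Hessian is $(1+o_p(1))J$ uniformly on $\|J^{1/2}(\beta'-\beta)\|\le R$, for each $R$. Convexity gives $J^{1/2}(\hat\beta-\beta)=U+o_p(1)$, and hence $\hat\Sigma=(1+o_p(1))J^{-1}$.

Up to $o_p(1)$, the studentized errors are thus inner products of $U$ with design-measurable unit vectors whose Gram matrix is the estimated correlation matrix. The Gaussian maximum has a continuous law, and its quantile is continuous on the compact set of correlation matrices. The claim follows. ∎

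**Lemma 3.** *Suppose $\mathbb EX^2=\infty$. Consider $n$ observations on a flat edge with intercept $a$, with weights $W_l$ that are either all one or i.i.d. Poisson(1) independent of the data. Put*
$$D(s,b)=\sum_lW_l\{\rho(y_l,a+s+bX_l)-\rho(y_l,a)\}.$$
*There are positive constants $A,c,C,u_0$, depending only on $a$ and $F$, such that for $u\ge u_0$ and $N=nQ(u)$ the following hold with probability at least $1-Ce^{-cN}$.*

*(i) $D\ge cN$ outside the box $\mathcal B_u=\{|s|<A\sqrt{Q(u)},\ |b|<1/u\}$.*

*(ii) For unit weights, $D(s,b)\ge\max_l\rho(y_l,a+s+bX_l)-C(N+1)$ on $\mathcal B_u$.*

*Proof.* Write $Z=X/u$, $h=bu$, $Q=Q(u)$ and $d=y-\sigma(a)$. We work on the closed box, with $u_0$ large enough that $A\sqrt Q\le1$.

If $Z\le1$, the loss increment is at least $-d(s+hZ)+c_1(s+hZ)^2$. Every increment is at least $-C_1$, where $C_1=\max_y\rho(y,a)$.

If $Z>1$ and $h=\pm1$, let $\Lambda_\pm$ be the likelihood ratio of the logit $a\pm Z$ against $a$. Since $\rho$ is 1-Lipschitz and $-\log\Lambda\ge2(1-\sqrt\Lambda)$, the increment is at least $\zeta_\pm-|s|$, where $\zeta_\pm=2(1-\sqrt{\Lambda_\pm})$. The variable $\zeta_\pm$ is bounded. Its conditional mean is a squared Hellinger distance, which is at least some $c_2>0$.

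Consider the variables
$$\{\sqrt Q\,d,\ Zd,\ Q,\ \sqrt Q\,Z,\ Z^2\}\,\mathbf 1\{Z\le1\}\qquad\text{and}\qquad\{1,\ \zeta_+,\ \zeta_-\}\,\mathbf 1\{Z>1\}.$$
Each is bounded and has second moment $O(Q)$. By Bernstein's inequality, for any fixed $\eta>0$ all their weighted sums are within $\eta N$ of their means with probability at least $1-Ce^{-cN}$. By (4), the fourth sum has mean $o(N)$ as $u\to\infty$.

Choose $A$ with $c_1A^2\ge2C_1+2$, and let $c_3=\min(c_1,c_2,1)$. For small $\eta$ and large $u_0$, the observations with $Z\le1$ contribute at least
$$c_1\{ns^2+h^2n(Q-\bar F(u))\}-c_3N/4 .$$
The others contribute at least $-2C_1N$ always, and at least $c_2n\bar F(u)-c_3N/4$ when $|h|=1$. So $D\ge c_3N/2$ on the boundary of the box. Convexity and $D(0,0)=0$ give (i).

For (ii), the observations with $Z\le1$ have bounded losses and contribute at least $-N$. The others contribute at least their total loss minus $2C_1N$. ∎

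**Lemma 4.** *Suppose $\mathbb EX^2=\infty$. The MLE exists with probability tending to one, and on each flat edge*
$$\sqrt L(\hat a_e-a_e)=O_p(1),\qquad LQ(1/|\hat b_e|)=O_p(1),\qquad\max_{l\in e}\rho(y_l,\hat a_e+\hat b_eX_l)=O_p(1).\tag{7}$$
*Moreover, $\sqrt L(\hat\beta-\beta)\Rightarrow\mathcal N(0,\Sigma_0)$, and the information version satisfies $L\hat\Sigma\to\Sigma_0$ in probability. The range of $\Sigma_0$ is the subspace $\Theta_0\subset\Theta$ on which slopes are constant within clusters.*

*Proof.* On flat edges, apply Lemma 3 with $N$ equal to a large constant. On nonflat edges, use the Hessian convergence in the proof of Lemma 2, which holds for every $F$, and the fact that the score is $O_p(\sqrt L)$. Each edge loss is then coercive with probability tending to one, and its increment from the truth is bounded below by $-O_p(1)$.

Since $\ell(\hat\beta)\le\ell(\beta)$, each edge increment at $\hat\beta$ is $O_p(1)$. Lemma 3 now gives (7), and the errors on nonflat edges are $O_p(L^{-1/2})$. On flat edges, (7), (4) and $u^2Q(u)\to\infty$ imply
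$$\hat b_e=o_p(L^{-1/2}),\qquad\sum_{l\in e}\min(|\hat b_e|X_l,1)=o_p(\sqrt L).$$

Let $\tilde\beta$ be the projection of $\hat\beta$ on $\Theta_0$. The gradient along $\Theta_0$ involves only the intercept scores of flat edges and the scores of nonflat edges. By the last display, it is $o_p(\sqrt L)$ at $\tilde\beta$. On $\Theta_0$, the Hessian divided by $L$ converges uniformly near $\beta$, with a positive definite value $\mathcal I_0$ at $\beta$. A Taylor expansion gives the Gaussian limit, with $\Sigma_0$ equal to $\mathcal I_0^{-1}$ extended by zero.

Finally, on a flat edge, $L^{-1}\sum\hat w_l\to p_ew(a_e)$ and $L^{-1}\sum\hat w_lX_l^2\to\infty$. For every $A$,
$$\sum\hat w_lX_l\le AL+\Bigl(\#\{X_l>A\}\sum\hat w_lX_l^2\Bigr)^{1/2},$$
so the edge Hessian is $1+o_p(1)$ times its diagonal. The full Hessian divided by $L$ is therefore $1+o_p(1)$ times the sum of a fixed quadratic form and a diverging penalty on each flat $b_e^2$. The fixed form restricts to $\mathcal I_0$ on $\Theta_0$, so the inverse tends to $\Sigma_0$. ∎

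**Lemma 5.** *If $\bar F$ is slowly varying and $i,j$ are in one cluster, then $(\hat\beta_j-\hat\beta_i)/\widehat{se}_{ij}\to0$ in probability for the information version at $x=\infty$.*

*Proof.* Karamata's theorem gives $Q\sim\bar F$ and $\mathbb E[X;X\le x]=o(x\bar F(x))$. Define $u(R)$ by $LQ(u(R))=R$, and fix $R$ and $\eta\in(0,1)$. With probability tending to one,
$$\sum_{l'\ne l}X_{l'}\mathbf 1\{X_{l'}\le X_l\}\le\eta X_l\qquad\text{whenever }X_l>u(R).\tag{8}$$
Indeed, a union bound and Markov's inequality bound the failure probability by $R^2o(1)/\eta$.

On a flat edge, put $s_l=|\hat b_e|X_l$ and let $d_l$ be the fitted residual. By (7) and slow variation, for large $R$ the following hold with probability close to one: $\eta/|\hat b_e|>u(R/2)$, and some observed length lies in $(u(R),u(R/2)]$. Together with (8), this gives three facts in probability.

1. We have $\sum_{s_l<\eta}s_l\le2\eta$. To see this, apply (8) to the largest observed length below $\eta/|\hat b_e|$.
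2. Only $O_p(1)$ observations have $s_l\ge\eta$.
3. For any two such observations, on the same or different flat edges, the ratio of the larger length to the smaller diverges.

Also, $|d_l|\le O_p(1)e^{-s_l}$ uniformly in $l$. This is immediate for correctly classified observations. For the others, the loss bound in (7) gives $s_l=O_p(1)$.

Define $\Gamma_e=\sum_{l\in e}(s_l+s_l^2)|d_l|$ on flat edges and $G_e=\sum_{l\in e}X_ld_l$ on all edges. Let $l(e)$ index the largest term of $\Gamma_e$. Splitting the sum at $s_l=\eta$ and $s_l=1/\eta$ shows that the other terms total $o_p(1)$. Thus
$$|\hat b_eG_e|=s_{l(e)}|d_{l(e)}|+o_p(1)=O_p(1).\tag{9}$$

Suppose that some $\Gamma_e$ is not $o_p(1)$. Along a subsequence, there are then events of probability bounded away from zero on which $\Gamma_e\ge c$ and the preceding stochastic bounds hold deterministically. On these events, $s_{l(e)}\asymp1$ and $|\hat b_eG_e|\asymp1$.

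The likelihood equations for the slopes say that $(G_e)$ is a circulation. It decomposes into at most $|\mathcal E|$ cycle flows with consistent signs. So $e$ lies on a cycle on which every $|G_f|\ge|G_e|/|\mathcal E|$. Nonflat edges have $G_f=O_p(\sqrt L)$, whereas $|G_e|\asymp1/|\hat b_e|\gg\sqrt L$. Every edge of the cycle is therefore flat.

Oriented slope differences sum to zero around the cycle, so another edge $f$ on it has $|\hat b_f|\ge|\hat b_e|/M$. By (9), $|\hat b_fG_f|\asymp1$, $|\hat b_f|\asymp|\hat b_e|$ and $s_{l(f)}\asymp1$. Hence $X_{l(f)}\asymp X_{l(e)}$, contradicting fact 3.

Thus every $\Gamma_e=o_p(1)$. Since $\hat w_l\le|d_l|$, the projection $\tilde\beta$ from Lemma 4 satisfies
$$(\hat\beta-\tilde\beta)^\top\nabla^2\ell(\hat\beta)(\hat\beta-\tilde\beta)\le\sum_{e\text{ flat}}\Gamma_e+o_p(1)=o_p(1).$$
As $\tilde\beta_i=\tilde\beta_j$, the Cauchy–Schwarz inequality completes the proof. ∎

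**Lemma 6.** *In the setting of the proof of Theorem 1(c), fix $\mu$ and $\eta>0$. A light edge has the following properties.*

*(i) For each $\Delta$, $T_n\Rightarrow T$ in $(-\infty,\infty]$, where $\mathbb P(T<\infty)=e^{-\mu m_\infty}$ and $\mathbb E(e^{hT}\mid T<\infty)=e^{\mu\Psi(h)}$ for $h<0$.*

*(ii) For fixed $h'<h<0$, typically $T_n<\mu\Psi'(h')$ implies $\hat h<h$, and $T_n>\mu\Psi'(h)$ implies $\hat h>h'$.*

*(iii) Typically $\hat h\le\max(Y_n,0)+\eta$.*

*(iv) There is an event $\mathcal A$, determined by the edge's data, with probability tending to $e^{-\mu m_\infty}$, such that typically $\hat h\ge-2$ implies $V\le C\mathbf 1_{\mathcal A}+\eta$. The constant $C$ depends only on $\kappa$.*

*Proof.* (i) For $h<0$, (4) and the weak convergence of $\pi_u$ give
$$\log\mathbb Ee^{hT_n}=nq\,\mathbb E\{e^{hZ}-1-h(Z\wedge1)\}+o(1)\to\mu\{\Psi(h)-m_\infty\}.$$
Boundedness at $2h$ gives uniform integrability and excludes mass at $-\infty$. Uniqueness of Laplace transforms identifies the limit, and letting $h\uparrow0$ gives $\mathbb P(T<\infty)$.

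(ii) The score $H(h)=\sum Z_l\{y_l-\sigma(\hat a+hZ_l)\}$ is decreasing and vanishes at $\hat h$. For fixed $\Delta$ and $h\ne0$, replacing $\hat a$ by $-\Delta$ changes it by at most $O_p(n^{-1/2})\sum(Z_l\wedge1)$. This is $o_p(1)$ by (4). Thus
$$H(h)=T_n-A_n(h)+o_p(1),\qquad A_n(h)=\sum_lZ_l\,\sigma(-\Delta+hZ_l)-nq\,\mathbb E(Z\wedge1).\tag{10}$$
We have $\sigma(-\Delta+t)=qe^t/(1-q+qe^t)$. For $h<0$, it follows that
$$Z\sigma(-\Delta+hZ)=qZe^{hZ}+O\bigl(q^2(Z\wedge1)^2\bigr).$$
So $A_n(h)$ has mean $\mu\Psi'(h)+O(q)+o(1)$ and variance $O(nq^2Q(u))=O(q)$. It is typically within any fixed distance of $\mu\Psi'(h)$, which proves (ii).

(iii) First let $m_\infty=0$, so that $T_n$ is tight. For $h>0$ and $R\ge1$, replacing $Z_l$ by $Z_l\wedge R$ can only decrease $A_n(h)$. The preceding calculation and $e^t\ge1+t$ show that typically
$$A_n(h)\ge\mu\int\frac{z\wedge R-z\wedge1+h(z\wedge R)^2}{(z\wedge1)^2}\,\pi(dz)-\eta'$$
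for any fixed $\eta'>0$. As $R\to\infty$, the integral tends to $\Psi'(0-)+h\tau$ if $\tau<\infty$, and to infinity otherwise. Applying (10) on a finite grid of positive $h$ proves (iii) in this case.

If $m_\infty>0$, choose $R_u\to\infty$ slowly enough that $\pi_u(R_u,\infty]\to m_\infty$. The numbers of wins and losses with $Z_l>R_u$ are asymptotically Poisson, with means $\mu m_\infty$ and $\mu m_\infty(1-q)/q$. Typically there is an observation with $y_l=0$ and $Z_l>R_u$. The last bound in (7) then gives $\hat h\le O_p(1)/R_u$.

(iv) Typically at least $\kappa/(2q)$ observations have $1<Z_l\le2$, and $\hat h\le\Delta/4$ by (iii). If also $\hat h\ge-2$, their fitted logits lie in $[-\Delta-5,0]$, so $\hat w_l\ge e^{-5}q/2$. Then (5) gives $V\le16e^5/\kappa$.

If $m_\infty=0$, take $\mathcal A$ to be the whole space. Otherwise let $\mathcal A$ be the event that no win has $Z_l>R_u$. Off $\mathcal A$, both outcomes typically occur beyond $R_u$. By (7), the observation whose outcome opposes the sign of $\hat h$ has fitted logit $O_p(1)$. So (5) gives $V=o_p(1)$ there. ∎

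### A.2 Proof of Theorem 2

Karamata's theorem gives $Q\sim2\bar F/(2-\xi)$. As $u\to\infty$, $\pi_u$ converges to the probability law with density $(1-\xi/2)\,\xi(z\wedge1)^2z^{-1-\xi}$. Thus Lemma 6 applies with $m_\infty=0$ and $\tau=\infty$.

Take $\mu=1$ and $n=L/\{k(K+1)\}$. Define $u=u_L$ and $v$ by $nqQ(u)=1$ and $nQ(v)=\sqrt n$. Below, $c$ and $C$ may depend on $F$ and $\Delta$, but not on $k$ or $K$.

*Step 1: moments.* Let $\tilde h_e=\hat h_e$ if the event in Lemma 3(i) holds at scale $v$, and $\tilde h_e=0$ otherwise. That event fails with probability at most $Ce^{-c\sqrt n}$, and always $|\tilde h_e|\le u/v$.

For $t\le1$ we have $Q(u/t)\ge t^2Q(u)$. For $1\le t\le u/v$ and large $L$, Potter's bound gives $Q(u/t)\ge t^{\xi/2}Q(u)/2$. Put $K_e=1$ on light edges and $K_e=K$ on heavy edges. Lemma 3 at scale $u/t$ yields
$$\mathbb P(|\tilde h_e|>t)\le C\exp\{-cK_e\min(t^2,t^{\xi/2})\},\qquad\mathbb E\tilde h_e^2\le C/K_e.\tag{11}$$
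The same bounds hold with Poisson weights.

*Step 2: bias.* The number $\Psi'(-2)$ is the mean of a nondegenerate exponential tilt of $T$. Hence $4c_0:=\mathbb P\{T<\Psi'(-2)\}>0$. By Lemma 6(ii), a light edge has $\liminf\mathbb P(\tilde h<-1)\ge3c_0$ for large $\Delta$.

If $\hat h>h>0$, then $H(h)>0$. By (10) and convexity, $D(0,h/u)\le o_p(1)$ on this event. When $hZ\ge2\Delta$, the Bernoulli laws with logits $-\Delta$ and $-\Delta+hZ$ have Hellinger affinity at most $2\sqrt q$, which is at most $1/2$ for large $\Delta$. Markov's inequality for $e^{-D/2}$ gives
$$\limsup\mathbb P(\hat h>h)\le\limsup2e^{-n\bar F(2\Delta u/h)/2}=2\exp\Bigl\{-\frac{2-\xi}{4q}\Bigl(\frac h{2\Delta}\Bigr)^{\xi}\Bigr\}.$$
Integrating, with domination supplied by (11), gives $\limsup\mathbb E\tilde h_+=O(\Delta q^{1/\xi})$. This tends to zero as $\Delta\to\infty$.

Fix $\Delta$ so that $\limsup\mathbb E\tilde h\le-2c_0$ on light edges. Then fix $K$ so that $\mathbb E|\tilde h_e|\le c_0$ on heavy edges. By Kolmogorov's inequality, with limiting probability at least $1-O(k^{-1/2})$,
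$$u(\hat\beta_M-\hat\beta_i)\le-c_0\varepsilon k/2\qquad\text{for all }i\le(1-\varepsilon)M.\tag{12}$$

*Step 3: standard errors.* We show that $\max_iu\,\widehat{se}_{iM}\le Ck^{3/4}$ at $x=\infty$, with limiting probability tending to one as $k\to\infty$.

For the information version, put $t=k^{1/4}$. Except with limiting probability at most $Ck\exp(-ct^{\xi/2})$, every edge has $|\hat h_e|\le t$ and an observation with $1/t<Z_l\le2/t$. That observation has $\hat w_l\ge c$. So (5) gives $V_e\le C\sqrt k$, and summing proves the bound.

For the bootstrap, split the path into three consecutive blocks, each holding at most half the comparisons. Multinomial weights are independent Poisson(1) weights conditioned to total $L$. On a block with $n'$ comparisons, their density relative to Poisson weights is therefore at most
$$\frac{\max_s\mathbb P\{\mathrm{Poi}(L-n')=s\}}{\mathbb P\{\mathrm{Poi}(L)=L\}}\le C.$$
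In particular, the truncation in Step 1 affects some resample with probability at most $CkBe^{-c\sqrt n}\to0$.

For two independent sets of Poisson weights, the differences $\tilde h^{*1}_e-\tilde h^{*2}_e$ are independent across edges and symmetric. Their second moments are bounded by (11). Doob's inequality and the density bound, applied in each block, give for the actual bootstrap
$$\mathbb E\max_i\Bigl\{\sum_{e\text{ from }i\text{ to }M}(\tilde h^{*1}_e-\tilde h^{*2}_e)\Bigr\}^2\le Ck.$$
A sample variance is half the average squared difference over pairs of distinct resamples. Markov's inequality now gives the required bound, with exceptional probability $O(k^{-1/2})$.

*Step 4: conclusion.* The standard errors of intercept differences tend to zero. For the information version this is Lemma 4. For the bootstrap it holds because, with probability tending to one, all refits lie in the boxes $\mathcal B_v$.

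By (2) and (12), for all finite $x\ge u$ and $i\le(1-\varepsilon)M$, the upper confidence limit for $\theta_M(x)-\theta_i(x)$ is at most
$$\frac xu\Bigl\{\Delta+2-c_0\varepsilon k/2+Ck^{3/4}\sqrt{2\log(M^2/\alpha)}\Bigr\}.$$
The expression in braces is negative for large $k$, which also settles $x=\infty$. Finally, $L\bar F(u)\to k(K+1)(1-\xi/2)/q$. So some observed length exceeds $u$ with limiting probability tending to one as $k\to\infty$. ∎

### A.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $\mathcal J=\{j\}$ if $i,j$ share a cluster, and let $\mathcal J$ be the cluster of $j$ otherwise. Form $\beta^-$ from $\beta^L$ by lowering all slopes in $\mathcal J$ by $2\gamma_L$. At $x_L$, every model above $j$ stays above it, and $i$ overtakes it. The rank of $j$ is therefore strictly worse under $\beta^-$.

The squared Hellinger distance between Bernoulli laws with logits $t,t'$ is at most
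$$\min\Bigl\{2,\ \tfrac14(t-t')^2\sup_{[t,t']}w\Bigr\}.$$
In the first case, its average over a comparison is at most $2Q(1/\gamma_L)$. In the second case only nonflat edges change, and for large $L$ it is at most $C\gamma_L^2X^2e^{-|b_e|X/2}\le C'\gamma_L^2$. The total variation distance between the two data laws is thus at most $C\sqrt{N_L}$. Applying the assumed guarantees at $\beta^-$ proves both claims. ∎

**Proof of Theorem 4.** Condition on the design. Apply Hoeffding's maximal inequality to the first constraint in (3), and Hoeffding's inequality to the others. Summing the bounds shows that $\mathcal C(\nu)$ excludes the truth with probability at most $\alpha4^{1-\nu^2}$. This proves validity. It also shows that the truth satisfies (3) with a multiplier that is $O_p(1)$ and at least $\hat\nu$.

All bounds below are uniform over $\beta'\in\mathcal C(\hat\nu)$. On a given edge, write $(a,b)$ for the true values and $(a',b')$ for the candidate values.

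*Step 1: a root-$L$ bound.* Choose small intervals around two distinct support points of $F$. Every affine function $s+tx$ has absolute value at least $c(|s|+|t|)$ throughout one of them. Each interval contains order $L$ observations from the edge, and the true logits are bounded there. Subtracting the first constraints for the truth and the candidate gives
$$cL\min(1,|a'-a|+|b'-b|)\le O_p(\sqrt L).$$
Hence $\|\beta'-\beta^L\|=O_p(L^{-1/2})$. This proves the claim for different clusters, where $L\gamma_L^2\to\infty$.

*Step 2: models in one cluster.* Subtract the second constraints and use $|a'-a|\sum g_{u_m}(X_l)=O_p(\sqrt m)$. Uniformly in $m$,
$$\Bigl|\sum_lg_{u_m}(X_l)\{\sigma(a+b'X_l)-\sigma(a+bX_l)\}\Bigr|\le O_p(1)\sqrt{m\log(m+1)}.\tag{13}$$
Put $u=1/\gamma_L$ and choose $v$ with $LQ(v)=\sqrt{N_L}$. For $z\in\{u,v\}$, let $m(z)=\lfloor\sum_lg_z(X_l)^2\rfloor$. Then $m(z)=(1+o_p(1))p_eLQ(z)\to\infty$ and $g_{u_{m(z)}}\le g_z$.

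Take a simple path from $i$ to $j$ whose edges are flat under $\beta$, oriented toward $j$. Before the last edge, $b=0$. If $|b'|\ge1/v$, the differences in (13) have a common sign and magnitude at least $cg_v(X_l)$. With $m=m(v)$, the left side is at least $cm(v)$, a contradiction. So $|b'|<1/v$ with probability tending to one.

On the last edge, $b=\delta_L$. Suppose that $b'\le-\Delta_0/(2x_L)+M/v$. Since $\max\{\delta_L,\Delta_0/(2x_L)\}\ge\gamma_L/3$,
$$\sigma(a+bX)-\sigma(a+b'X)\ge cg_u(X)-Mg_v(X).$$
With $m=m(u)$, the left side of (13) is then at least
$$cm(u)-M\sqrt{m(u)\{m(v)+1\}}=(c-o_p(1))\,m(u),$$
again a contradiction.

Summing along the path gives $\beta'_j-\beta'_i>-\Delta_0/(2x_L)$. This settles $x_L=\infty$. For finite $x_L$, Step 1 gives $\beta'_{0j}-\beta'_{0i}>\Delta_0/2$, so $\theta'_j(x_L)>\theta'_i(x_L)$. ∎

### A.4 Proof of Corollary 1

For large $L$, define $\lambda_L$ by $LQ(\lambda_L)=1$. For $\eta\in(0,1)$,
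$$\eta^{-2}\{Q(x)-\bar F(\eta x)\}\le Q(\eta x)\le\eta^{-2}Q(x).\tag{14}$$
Under DAN, the upper bound gives $L\bar F(\eta\lambda_L)\to0$, and then $LQ(\eta\lambda_L)\to\eta^{-2}$. Choose $\eta_L\to0$ slowly enough that $x_L=\eta_L\lambda_L\to\infty$, $LQ(x_L)\to\infty$ and $L\bar F(\eta_Lx_L)\to0$. Then $\max_lX_l/x_L\to0$ in probability, and Theorem 4 applies.

Conversely, the condition on the maximum forces $x_L\to\infty$ and $L\bar F(\eta x_L)\to0$ for every $\eta>0$. Theorem 3 forces $\liminf LQ(x_L)>0$. By (14), $LQ(\eta x_L)>1$ for a small fixed $\eta$ and all large $L$. Hence $\lambda_L>\eta x_L$ and $L\bar F(\lambda_L)\to0$. For $u\in[\lambda_L,\lambda_{L+1}]$,
$$\bar F(u)/Q(u)\le(L+1)\bar F(\lambda_L)\to0,$$
so $F\in\mathrm{DAN}$. ∎
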